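# WHEN THE EXISTENCE OF MULTIPLIERS FORCES AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for a constraint $g(x)\in K$ are usually characterized by uniformly bounded Lagrange multipliers. We determine all closed convex cones $K$, in arbitrary Banach spaces, such that for every $K$-concave map $g$ of class $C^1$, the mere existence of multipliers for all objectives at all nearby feasible points implies a Lipschitzian error bound. They are the cones for which no weak\* exposed face of the dual cone is the limit of a sequence of strictly larger such faces. This class contains the semidefinite, hyperbolicity, exponential, and copositive cones, and it is stable under finite products. It excludes the positive cone of every infinite-dimensional Banach lattice. A finite-dimensional cone is amenable if and only if it is facially exposed and belongs to the class. The characterization persists under a smooth concave tolerance measured by Hilbert balls. Examples show that it does not extend to nonconcave maps or to general set-valued constraints.

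**Key words.** amenable cone, copositive cone, error bound, exposed face, multiplier, qualification condition

**AMS subject classifications.** 90C46, 90C25, 90C22, 49K27, 52A07

## 1. Introduction.

We study the problem
$$(\mathcal P)\quad\text{minimize } f(x)\quad\text{subject to } g(x)\in K.$$
Here $X,Y$ are real Banach spaces, $K\subset Y$ is a closed convex cone, $f$ is locally Lipschitzian, and $g:U\to Y$ is of class $C^1$ on an open convex set $U\subset X$. We set
$$F:=g^{-1}(K),\qquad K^+:=\{\lambda\in Y^*:\langle\lambda,y\rangle\ge0\ \ \forall y\in K\}.$$
A *multiplier* for $f$ at $x\in F$ is an element $\lambda\in K^+$ such that $\langle\lambda,g(x)\rangle=0$ and $g'(x)^{\intercal}\lambda\in\partial f(x)$, where $\partial$ is the Clarke subdifferential. Given $\bar x\in F$, we compare two properties:

(L) For every $x\in F$ near $\bar x$, every $f$ with a local minimum on $F$ at $x$ has a multiplier at $x$.

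(EB) For some $\beta>0$ one has $d_F(x)\le\beta\,d_K(g(x))$ for all $x$ near $\bar x$.

Following Azé [1], Penot [15] takes the equivalence of these properties as his starting point and seeks to extend it to constraints $G(x)\cap C\ne\varnothing$ that allow some tolerance. His passage to (EB), however, starts from a metric condition, in which the multipliers obey a bound that is uniform in $x$. Such uniformity is also present in the dual characterizations of [21], [22]. A hypothesis of this kind already contains the constant $\beta$. Our question is when this constant comes for free.

W. Li [9] proved that it does for finitely many differentiable convex inequalities in $\mathbb R^n$. For intersections of convex sets, the corresponding question is whether the strong conical hull intersection property implies bounded linear regularity [2]. Bauschke, Borwein, and Tseng [3] answered it negatively. The following examples display two different obstructions.

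*Example 1.* Suppose $K$ is not a subspace. Take $e\in K$ with $-e\notin K$ and set $g(s,u):=(u^2-s^3)e$, so that $F=\{u^2\ge s^3\}$. Some $\lambda\in K^+$ satisfies $\langle\lambda,e\rangle=1$, so the classical rule gives multipliers away from the origin. At the origin $d_F(x)=o(\|x\|)$. Hence $0\in\partial f(0)$ for every $f$ with a local minimum on $F$ there, and (L) holds. But $d_F(s,0)$ is of order $s^{3/2}$ as $s\to0_+$, whereas $d_K(g(s,0))=O(s^3)$. Thus (EB) fails at the origin.

In view of this example, **we assume from now on that $g$ is $K$-concave**. This means that $g_\lambda:=\langle\lambda,g(\cdot)\rangle$ is concave for all $\lambda\in K^+$, which is the usual setting of convex conic programming. The remaining obstruction lies in the cone.

*Example 2.* Let $P$ be the cone of nonnegative polynomials of degree at most four in one variable $t$. Take $K:=P\times\mathbb R_+$ and the affine map
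$$g(s,u):=(t^4-2st^3+ut^2,\ u).$$
Then $F=\{u\ge s^2\}$. Let $\delta_s$ denote evaluation at $s$. The inward normal $(-2s,1)$ at $(s,s^2)$ is produced by the multiplier $(s^{-2}\delta_s,0)$ if $s\ne0$, and by $(0,1)$ if $s=0$. So (L) holds. Since $t^4-2st^3\ge-27s^4/16$, we have $d_K(g(s,0))=O(s^4)$, whereas $d_F(s,0)$ is of order $s^2$. Again (EB) fails at the origin.

Our main result (Theorem 8) is that (L) implies (EB) for all $K$-concave maps of class $C^1$ *if and only if no weak\* exposed face of $K^+$ is the limit of a sequence of strictly larger weak\* exposed faces*. The limit is made precise in Lemma 2. No assumption is made on the spaces or on the interior of $K$. Li's theorem is the case $K=\mathbb R^m_+$.

Error bounds for degenerate conic systems are commonly obtained by facial reduction [5], which in general gives Hölderian or weaker estimates; see Sturm [19] and Lourenço [10]. The amenable cones of [10], [11], [12] are central to that theory. We show that our condition is exactly what separates amenability from facial exposedness. It also holds for the exponential and copositive cones, which are not facially exposed. For semidefinite systems we find that the Lipschitzian error bound holds precisely for the well-behaved systems of Pataki [14]. A related condition, concerning limits of extreme rays of the dual cone, was used by Sung and Tam [20] to study projectional exposedness.

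Sections 2 and 3 contain the tools. Sufficiency and necessity are proved in sections 4 and 5. Section 6 examines particular cones, and section 7 treats tolerance, intersections, and matrix inequalities. We write $N(F,x)$ for the normal cone of convex analysis and $\operatorname{ri}$ for the relative interior.

## 2. Preliminaries on dual faces.

Recall that $d_K$ is sublinear and that
$$d_K(y)=\max\{-\langle\lambda,y\rangle:\lambda\in K^+,\ \|\lambda\|\le1\}.\tag{1}$$
For $e,y\in K$ we set
$$\Phi(y):=\{\lambda\in K^+:\langle\lambda,y\rangle=0\},\qquad \Phi_1(y):=\Phi(y)\cap B_{Y^*},\qquad \alpha(e,y):=\max_{\lambda\in\Phi_1(y)}\langle\lambda,e\rangle .$$
The sets $\Phi(y)$ are the weak\* exposed faces of $K^+$, and we call them *dual faces*. Note that $\alpha(e,y)>0$ whenever $\Phi(y)\supsetneq\Phi(e)$.

**Definition 1.** *The cone $K$ satisfies the face gap condition* (FG) *if, for every $e\in K$,*
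$$\gamma(e):=\inf\{\alpha(e,y):y\in K,\ \Phi(y)\supsetneq\Phi(e)\}>0,$$
*with the convention $\inf\varnothing=+\infty$.*

This condition is unchanged by equivalent renorming. The next lemma gives its geometric meaning.

**Lemma 2.** *Let $e,y_j\in K$ satisfy $\Phi(y_j)\supset\Phi(e)$ for all $j\ge 1$. The following assertions are equivalent:*

(a) $\alpha(e,y_j)\to0$.

(b) *Every weak\* cluster point of every sequence $\lambda_j\in\Phi_1(y_j)$ belongs to $\Phi(e)$.*

(c) *$\alpha(e',y_j)\to0$ for every $e'\in K$ with $\Phi(e')\supset\Phi(e)$.*

*Proof.* The implications (c)⇒(a)⇒(b) are immediate. If (c) fails for some $e'$, there are $\varepsilon>0$ and $\lambda_j\in\Phi_1(y_j)$ with $\langle\lambda_j,e'\rangle\ge\varepsilon$ along a subsequence. A weak\* cluster point of this subsequence lies outside $\Phi(e')$, hence outside $\Phi(e)$. ∎

When these assertions hold, we say that $\Phi(e)$ is the *limit* of the faces $\Phi(y_j)$. In finite dimensions this means that $\Phi_1(y_j)\to\Phi_1(e)$ in the Hausdorff distance. Thus (FG) is the condition announced in the introduction.

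**Lemma 3.** (a) *A finite product of cones satisfying* (FG) *satisfies* (FG).

(b) *Under* (FG) *there is no infinite strictly decreasing sequence of dual faces.*

*Proof.* (a) The dual faces of a product are products of dual faces. A strict inclusion between two of them is strict in some factor, and that factor provides the gap.

(b) Suppose $\Phi(y_1)\supsetneq\Phi(y_2)\supsetneq\cdots$, with $\|y_j\|\le1$, and set $e:=\sum_j2^{-j}y_j$. Then $\Phi(e)=\bigcap_j\Phi(y_j)\subsetneq\Phi(y_n)$ for all $n$. The elements of $\Phi(y_n)$ vanish at $y_1,\dots,y_n$, so $\alpha(e,y_n)\le2^{-n}$. Hence $\gamma(e)=0$. ∎

We shall use two classical theorems.

- *Open mapping theorem for cones* [17]. If a continuous linear map $T$ sends a closed convex cone $Q$ of a Banach space onto a Banach space $V$, there is $\theta>0$ such that each $v\in V$ equals $Tq$ for some $q\in Q$ with $\|q\|\le\theta\|v\|$.
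- *Bishop–Phelps theorem* [4]. In a real Banach space, the points of a nonempty closed convex set at which some nonzero continuous linear form attains its maximum are dense in the boundary of that set.

## 3. Multipliers and constraint qualification conditions.

The set $F$ is convex and relatively closed in $U$. For $x\in F$, the normal constraint qualification condition of [15] reads
$$\text{(NCQ)}\qquad N(F,x)=-g'(x)^{\intercal}\Phi(g(x)).$$
The inclusion $\supset$ always holds, since $g_\lambda$ attains its minimum on $F$ at $x$ when $\lambda\in\Phi(g(x))$.

We say that the metric multiplier property (ML) holds near $\bar x$ if there is $\theta>0$ such that, for all $x\in F$ near $\bar x$,
$$N(F,x)\cap B_{X^*}\subset-\theta\,g'(x)^{\intercal}\Phi_1(g(x)).$$
The following facts are known [1], [15]. We recall the short proof.

**Lemma 4.** *Condition* (NCQ) *holds at $x\in F$ if and only if every locally Lipschitzian $f$ with a local minimum on $F$ at $x$ has a multiplier at $x$. It suffices to test continuous linear forms $f$. Moreover,* (EB)⇒(ML)⇒(L).

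*Proof.* Testing $f=-x^*$ for $x^*\in N(F,x)$ gives (NCQ). The converse follows from the rule $0\in\partial f(x)+N(F,x)$ [6, section 2.4].

By (1), the function $\varphi:=d_K\circ g$ is convex. Under (EB), for $x\in F$ near $\bar x$, we have $d_F\le\beta\varphi$ around $x$, with equality at $x$. The chain rule [6, Thm. 2.3.10] then gives
$$N(F,x)\cap B_{X^*}=\partial d_F(x)\subset\beta\,\partial\varphi(x)\subset-\beta\,g'(x)^{\intercal}\Phi_1(g(x)).$$
This is (ML), which implies (NCQ) near $\bar x$. ∎

Let $V$ be the space of continuous linear forms that are constant on $F$. It is a closed subspace of $X^*$, contained in $N(F,x)$ for every $x\in F$. We call $z\in F$ *central* if
$$\Phi(g(z))\subset\Phi(g(x))\qquad\text{for all }x\in F.$$
Central points play the part of the maximum slacks of [14]. They replace relative interior points, whose existence is not known in advance in infinite dimensions.

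**Lemma 5.** (a) *If* (NCQ) *holds at a central point $z$, then $N(F,z)=V$.*

(b) *If $K$ satisfies* (FG), *the central points are dense in $F$.*

*Proof.* (a) For $\lambda\in\Phi(g(z))$, the function $g_\lambda$ vanishes on the convex set $F$. Its derivative at $z$ therefore vanishes on $F-z$. So (NCQ) gives $N(F,z)\subset V$.

(b) By Lemma 3, the family $\{\Phi(g(x)):x\in F\}$ has a minimal element $\Phi(g(z))$. Let $x\in F$, $t\in\,]0,1[$, and $z_t:=(1-t)x+tz$. Each $g_\lambda$ with $\lambda\in K^+$ is concave and nonnegative on $F$, so
$$\Phi(g(z_t))\subset\Phi(g(x))\cap\Phi(g(z)).$$
Minimality yields $\Phi(g(z_t))=\Phi(g(z))\subset\Phi(g(x))$. As $x$ is arbitrary, $z$ is central, and so are all the points $z_t$. Finally, $z_t\to x$ as $t\to0$. ∎

## 4. From multipliers to error bounds.

We first prove a statement that requires multipliers at only one point. Its proof adapts Robinson's segment argument [16], with the face gap replacing the margin provided by a Slater point.

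**Proposition 6.** *Suppose $K$ satisfies* (FG) *and $g$ is $K$-concave and of class $C^1$. Let $W\subset U$ be an open ball with center $\bar x\in F$. Assume that*

(i) (NCQ) *holds at some central point $z\in F\cap W$;*

(ii) *no point $x\in F\cap W$ with $N(F,x)\ne V$ is central.*

*Then* (EB) *holds at $\bar x$.*

*Proof.* Let $\rho$ be the radius of $W$ and let $M$ be the closed affine hull of $F$. Set $\varphi:=d_K\circ g$ and $\gamma:=\min(\gamma(g(z)),1)>0$.

*Step 1: the distance to $M$.* By (i) and Lemma 5(a), the map $T:=-g'(z)^{\intercal}$ sends the closed convex cone $\Phi(g(z))$ onto $V$. Let $\theta$ be given by the open mapping theorem for cones. For $\lambda\in\Phi(g(z))$ and $x\in U$, concavity and (1) give
$$\langle T\lambda,x-z\rangle\le-g_\lambda(x)\le\|\lambda\|\varphi(x).$$
Since $d_M(x)=\max\{\langle v,x-z\rangle:v\in V,\ \|v\|\le1\}$, we obtain
$$d_M(x)\le\theta\varphi(x)\qquad(x\in U).\tag{2}$$

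*Step 2: boundary points.* Let $x\in W$ be a boundary point of $\operatorname{cl}F$ relative to $M$. Note that $W\cap\operatorname{cl}F=W\cap F$. We claim that
$$\text{there is }\lambda\in\Phi_1(g(x))\text{ with }g_\lambda(z)\ge\gamma.\tag{3}$$
Apply the Bishop–Phelps theorem in the Banach space $M-z$ and extend the supporting forms to $X$. The extensions do not vanish on $M-z$, so they are not in $V$. We thus get points $x_n\in F\cap W$ with $x_n\to x$ and $N(F,x_n)\ne V$.

Since $z$ is central and $x_n$ is not, $\Phi(g(x_n))\supsetneq\Phi(g(z))$. Condition (FG) provides $\lambda_n\in\Phi_1(g(x_n))$ with $\langle\lambda_n,g(z)\rangle\ge\gamma$. As $g(x_n)\to g(x)$ in norm, any weak\* cluster point of $(\lambda_n)$ satisfies (3).

*Step 3: the error bound in $M$.* Let $w\in(M\cap W)\setminus F$. The segment from $w$ to $z$ lies in $M\cap W$. It first meets $F$ at a relative boundary point $x=(1-t)w+tz$, with $t\in\,]0,1]$. For $\lambda$ as in (3),
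$$0=g_\lambda(x)\ge(1-t)g_\lambda(w)+tg_\lambda(z)\ge-\varphi(w)+t\gamma.$$
Since $d_F(w)\le t\|w-z\|$, it follows that
$$d_F(w)\le2\rho\gamma^{-1}\varphi(w)\qquad(w\in M\cap W).\tag{4}$$

*Step 4: conclusion.* Choose $\delta\in\,]0,\rho/3]$ such that $g$ is Lipschitzian with some rate $\ell$ on the open ball $B(\bar x,3\delta)$. Given $x\in B(\bar x,\delta)$, pick $w\in M$ with $\|w-x\|\le2d_M(x)$. Then $w\in B(\bar x,3\delta)$, and (2) gives $\varphi(w)\le(1+2\ell\theta)\varphi(x)$. By (2) and (4),
$$d_F(x)\le\|x-w\|+d_F(w)\le\big(2\theta+2\rho\gamma^{-1}(1+2\ell\theta)\big)\varphi(x).\qquad∎$$

**Theorem 7.** *Suppose $K$ satisfies* (FG) *and $g$ is $K$-concave and of class $C^1$. Then, for every $\bar x\in F$, the properties* (L), (ML), *and* (EB) *are equivalent.*

*Proof.* By Lemma 4, only (L)⇒(EB) remains to be proved. Take an open ball $W\subset U$ centered at $\bar x$ such that (NCQ) holds on $F\cap W$. Assumption (i) of Proposition 6 follows from Lemma 5(b), and assumption (ii) from Lemma 5(a). ∎

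## 5. Necessity of the face gap condition.

Every failure of (FG) can be turned into a smooth problem in two variables whose feasible set is the epigraph of a parabola.

**Theorem 8.** *For a closed convex cone $K$ of a Banach space $Y$, the following assertions are equivalent:*

(a) *$K$ satisfies* (FG).

(b) *For every Banach space $X$, every $K$-concave map $g$ of class $C^1$ on an open convex subset of $X$, and every $\bar x\in g^{-1}(K)$,* (L) *implies* (EB).

(c) *For every $K$-concave map $g:\mathbb R^2\to Y$ of class $C^\infty$ satisfying* (NCQ) *at all feasible points,* (ML) *holds near each feasible point.*

*Proof.* Theorem 7 gives (a)⇒(b), and Lemma 4 gives (b)⇒(c).

Suppose (a) fails. There are $e_0,y_j\in K$ with $\|y_j\|\le1$, $\Phi(y_j)\supsetneq\Phi(e_0)$, and $\alpha(e_0,y_j)\to0$. Set
$$e:=e_0+\sum_{j\ge1}2^{-j}y_j .$$
Then $\Phi(e)=\Phi(e_0)$. Hence $\alpha_j:=\alpha(e,y_j)$ is positive, and it tends to $0$ by Lemma 2. Moreover,
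$$e+ty_j\in K\qquad\text{whenever }|t|\le2^{-j}.\tag{5}$$

Let $s_j:=2^{-j}$. Choose nonnegative functions $b_j\in C^\infty(\mathbb R)$ with pairwise disjoint compact supports, such that $b_j(s_j)>0$ and $|b_j^{(k)}|\le2^{-j}$ for $0\le k\le j+2$. Define
$$h(s):=\sum_{j\ge1}b_j(s)y_j,\qquad g(s,u):=(u-s^2)e+h(s).$$
All the differentiated series converge uniformly, so $g$ is of class $C^\infty$. Each $s$ lies in at most one support, so (5) gives $2e-h''(s)\in K$. Thus $g$ is $K$-concave.

For each $s$, the vector $h(s)$ is a nonnegative multiple of some $y_j$. Therefore $\Phi(h(s))$ contains an element $\lambda_s$ with $\langle\lambda_s,e\rangle=1$. If $u\ge s^2$, then $g(s,u)\in K$. If $u<s^2$, then $\langle\lambda_s,g(s,u)\rangle=u-s^2<0$. Hence
$$F=\{(s,u):u\ge s^2\}.$$

Let $\lambda\in\Phi(g(s,s^2))=\Phi(h(s))$. The nonnegative function $\langle\lambda,h(\cdot)\rangle$ vanishes at $s$, and so does its derivative. Consequently,
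$$-g'(s,s^2)^{\intercal}\lambda=\langle\lambda,e\rangle\,(2s,-1).\tag{6}$$
Taking multiples of $\lambda_s$ shows that (NCQ) holds at every boundary point of $F$. It holds trivially at interior points.

At $(s_j,s_j^2)$ the dual face is $\Phi(y_j)$. By (6), any multiplier representing the normal $(2s_j,-1)$ satisfies $\langle\lambda,e\rangle=1$, so that $\|\lambda\|\ge1/\alpha_j\to\infty$. These normals are bounded and $(s_j,s_j^2)\to(0,0)$. Thus (ML) fails near the origin, and (c) is false. ∎

## 6. Cones satisfying the face gap condition.

Closed subspaces and $\mathbb R_+$ satisfy (FG), since they have finitely many dual faces. By Lemma 3 and Example 2, the cone of nonnegative univariate quartics does not.

In the next three statements $Y$ is finite dimensional. The cone $K$ is *facially exposed* if each of its faces has the form $K\cap\lambda^\perp$ with $\lambda\in K^+$. It is *amenable* [10] if for each face $E$ there is $\kappa>0$ such that
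$$d_E(y)\le\kappa\,d_K(y)\qquad(y\in\operatorname{span}E).\tag{7}$$

**Lemma 9.** *Let $Y$ be finite dimensional. If every face of $K$ is polyhedral or satisfies* (7) *for some $\kappa$, then $K$ satisfies* (FG).

*Proof.* Given $e\in K$, consider the face $E:=\{y\in K:\Phi(y)\supset\Phi(e)\}$. The map $\Phi$ is constant on the relative interior of each face of $E$. If $E$ is polyhedral, the infimum defining $\gamma(e)$ is therefore taken over finitely many positive numbers.

Suppose now that $E$ satisfies (7). Take $e'\in\operatorname{ri}E$, and $r>0$ such that $E$ contains the closed ball of $\operatorname{span}E$ with center $e'$ and radius $r$. Since $e\in E$, we have $\Phi(e')=\Phi(e)$. By Lemma 2, it suffices to show that $\gamma(e')>0$.

If $\Phi(y)\supsetneq\Phi(e')$, then $y\in E\setminus\operatorname{ri}E$. So there is a linear form $w$ of norm one on $\operatorname{span}E$ that is nonnegative on $E$ and vanishes at $y$. We have $w(e')\ge r$, and $-w\le d_E\le\kappa d_K$ on $\operatorname{span}E$. The Hahn–Banach theorem extends $w$ to some $\lambda\in Y^*$ with $-\lambda\le\kappa d_K$. Then $\lambda\in\Phi(y)$ and $\|\lambda\|\le\kappa$, so $\alpha(e',y)\ge r/\kappa$. ∎

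The face $E=K$ always satisfies (7), and closed convex cones of dimension at most two are polyhedral. Hence *every closed convex cone of $\mathbb R^3$ satisfies* (FG). This covers the exponential cone and the three-dimensional power cones. The lemma also covers all amenable cones. These include the semidefinite and second-order cones [10], the spectrahedral and homogeneous cones [11], and the hyperbolicity cones [12].

**Theorem 10.** *A finite-dimensional closed convex cone is amenable if and only if it is facially exposed and satisfies* (FG).

*Proof.* Amenable cones are facially exposed [10], [13], and they satisfy (FG) by Lemma 9.

Conversely, let $E$ be a face. Take $X:=\operatorname{span}E$ and let $g$ be the inclusion of $X$ into $Y$, so that $F=E$ and $V=\{0\}$. Any $z\in\operatorname{ri}E$ is central, and (NCQ) holds there because $N(F,z)=\{0\}$. If $x\in E$ and $N(F,x)\ne\{0\}$, the smallest face containing $x$ does not contain $z$. A form exposing that face belongs to $\Phi(x)\setminus\Phi(z)$, so $x$ is not central. Proposition 6 gives (EB) at $0$, and (7) follows by homogeneity. ∎

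*Remark.* Amenable cones are *nice*, meaning that $K^++E^\perp$ is closed for every face $E$ [10]. Pataki [13] conjectured that facially exposed cones are nice, and Roshchina [18] disproved this. Nice cones need not be amenable either [11]. Theorem 10 shows that the three notions coincide under (FG), so both separations are due to a failure of this one condition.

The copositive cone is not facially exposed when $n\ge2$ [7]. Nevertheless, Theorem 7 applies to it.

**Theorem 11.** *For every $n$, the cone of symmetric $n\times n$ matrices $A$ such that $x^{\intercal}Ax\ge0$ for all $x\in\mathbb R^n_+$ satisfies* (FG).

*Proof.* We use the Frobenius norm. For a copositive matrix $A$, let $Z(A):=\{x\in\mathbb R^n_+:x^{\intercal}Ax=0\}$. The dual cone consists of the finite sums of matrices $xx^{\intercal}$ with $x\in\mathbb R^n_+$. So $\Phi(A)$ is generated by those with $x\in Z(A)$.

If (FG) fails, there are copositive matrices $A_0,A_j$ with $Z(A_j)\supsetneq Z(A_0)$ and $\alpha(A_0,A_j)\to0$. Since $x^{\intercal}A_0x\le\alpha(A_0,A_j)\|x\|^2$ on $Z(A_j)$,
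$$\text{every cluster point of a sequence }w_j\in Z(A_j)\text{ lies in }Z(A_0).\tag{8}$$

Pick $x_j\in Z(A_j)\setminus Z(A_0)$. Passing to a subsequence, we may assume that all $x_j$ have the same support $S$. We regard $\mathbb R^S$ as a coordinate subspace of $\mathbb R^n$. The quadratic form of $A_j$ has a local minimum on $\mathbb R^S$ at $x_j$. Hence the corresponding principal submatrix is positive semidefinite. If $N_j\subset\mathbb R^S$ denotes its kernel, then
$$Z(A_j)\cap\mathbb R^S=N_j\cap\mathbb R^S_+.$$

Let $H$ be the span of $Z(A_0)\cap\mathbb R^S$, and let $Q:=H\cap\mathbb R^S_+$. We have $H\subset N_j$, so $Q\subset Z(A_j)$ for all $j$. By (8), $Q=Z(A_0)\cap\mathbb R^S$. In particular, $Q$ spans $H$ and $x_j\notin H$.

Take $q\in\operatorname{ri}Q$, with support $I\subset S$. All vectors of $Q$, and hence of $H$, vanish outside $I$. Let $v_j$ be the orthogonal projection of $x_j$ onto $H^\perp$, normalized to have norm one. Then $v_j\in N_j$, and its coordinates in $S\setminus I$ are positive. Choose $\varepsilon>0$ with $\varepsilon\le q_i$ for all $i\in I$. Then
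$$q+\varepsilon v_j\in N_j\cap\mathbb R^S_+\subset Z(A_j).$$
If $v$ is a cluster point of $(v_j)$, (8) gives $q+\varepsilon v\in Q\subset H$. This is impossible, since $q\in H$ and $v$ is a unit vector orthogonal to $H$. ∎

At the opposite end, Li's theorem has no analogue in any infinite-dimensional Banach lattice.

**Proposition 12.** *The positive cone of a Banach lattice $Y$ satisfies* (FG) *if and only if $Y$ is finite dimensional.*

*Proof.* In finite dimensions the cone is isomorphic to some $\mathbb R^m_+$. Otherwise, $Y$ contains a sequence $(u_n)$ of pairwise disjoint nonzero positive elements. Set $y_n:=u_1+\dots+u_n$. Then
$$d_K(y_n-u_{n+1})=\|(y_n-u_{n+1})^-\|=\|u_{n+1}\|.$$
A form $\lambda$ attaining the maximum in (1) at this point must satisfy $\langle\lambda,u_{n+1}\rangle=\|u_{n+1}\|$ and $\langle\lambda,y_n\rangle=0$. So the faces $\Phi(y_n)$ decrease strictly, and (FG) fails by Lemma 3(b). ∎

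## 7. Some illustrations.

We begin with the tolerance model of [15, Example 1]. Let $Y$ be a Hilbert space and let $r:U\to\mathbb R$. Let $G(x)$ be the closed ball with center $g(x)$ and radius $r(x)$, which is empty if $r(x)<0$. The feasible set is now
$$F:=\{x\in U:G(x)\cap K\ne\varnothing\}=\{x\in U:d_K(g(x))\le r(x)\}.$$
By a multiplier for $f$ at $x\in F$ we mean a pair $(\lambda,\sigma)$ such that
$$\lambda\in K^+,\quad\sigma\ge\|\lambda\|,\quad\langle\lambda,g(x)\rangle+\sigma r(x)=0,\quad g'(x)^{\intercal}\lambda+\sigma r'(x)\in\partial f(x).$$
The error bound reads
$$d_F(x)\le\beta\,\big(d_K(g(x))-r(x)\big)^+\qquad\text{for }x\text{ near }\bar x.\tag{9}$$
When $r(x)\ge0$, the last factor is the gap between $G(x)$ and $K$.

**Corollary 13.** *Let $K$ be a closed convex cone of a Hilbert space. Then $K$ satisfies* (FG) *if and only if, for all $K$-concave $g$ and concave $r$ of class $C^1$ and all $\bar x\in F$, property* (L) *with the above multipliers is equivalent to* (9) *for some $\beta>0$.*

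*Proof.* If (FG) fails, take $r=0$ and apply Theorem 8.

Assume (FG). Endow $Y\times\mathbb R$ with the sum norm and set $\widehat K:=\{(y,t):d_K(y)\le t\}$. The distance from $(y,t)$ to $\widehat K$ is $(d_K(y)-t)^+$, and
$$\widehat K^+=\{(\lambda,\sigma):\lambda\in K^+,\ \sigma\ge\|\lambda\|\}.$$
The map $(g,r)$ is $\widehat K$-concave. By Theorem 7, it suffices to verify (FG) for $\widehat K$.

The dual face of $(y,0)\in\widehat K$ is $\{(\lambda,\sigma):\lambda\in\Phi(y),\ \sigma\ge\|\lambda\|\}$, and it contains $(0,1)$. If $t>0$, the elements of the dual face of $(y,t)\in\widehat K$ satisfy $\sigma t=-\langle\lambda,y\rangle\le\|\lambda\|t$, so that $\sigma=\|\lambda\|$. By strict convexity of the norm, this face is $\{0\}$ or a ray. Now fix $(e,t)\in\widehat K$.

- If $t=0$, any strictly larger dual face contains $(0,1)$. It thus comes from a point $(y,0)$ with $\Phi(y)\supsetneq\Phi(e)$, and the gap is at least $\gamma(e)$.
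- If $t>d_K(e)$, every unit vector of $\widehat K^+$ takes a value at least $t-d_K(e)$ at $(e,t)$.
- If $t=d_K(e)>0$, the dual face is a ray, by (1). Any strictly larger one contains $(0,1)$, so the gap is at least $t$. ∎

*Remark.* The result does not extend to arbitrary set-valued constraints, even those with affine graph. Write Example 2 with Gram matrices:
$$G(s,u):=\left\{\left(\begin{pmatrix}0&0&w\\0&u-2w&-s\\w&-s&1\end{pmatrix},\,u\right):w\in\mathbb R\right\},\qquad C:=\mathbb S^3_+\times\mathbb R_+,$$
where $\mathbb S^m_+$ is the positive semidefinite cone. The feasible set is still $\{u\ge s^2\}$. For $s\ne0$ and $v:=(1,s,s^2)^{\intercal}$, the matrix $s^{-2}vv^{\intercal}$ annihilates the direction of $w$ and provides the multipliers in the coderivative sense of [15]. At the origin, the constraint $u\ge0$ provides them. Since nonnegative univariate polynomials are sums of squares, the gap between $G(s,0)$ and $C$ is $O(s^4)$. So the error bound fails, although $C$ satisfies (FG).

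We next give a positive answer, for a large class of sets, to the intersection question settled negatively in [3].

**Corollary 14.** *For $i=1,\dots,m$, let $C_i:=g_i^{-1}(K_i)$, where $K_i$ satisfies* (FG), *$g_i:U\to Y_i$ is $K_i$-concave and of class $C^1$, and this description satisfies* (NCQ) *on $C_i$. Let $\bar x\in C:=\bigcap_iC_i$. If*
$$N(C,x)=\textstyle\sum_iN(C_i,x)\qquad\text{for all }x\in C\text{ near }\bar x,$$
*then $d_C\le\beta\sum_id_{C_i}$ near $\bar x$ for some $\beta>0$.*

*Proof.* The product system satisfies (NCQ) near $\bar x$, hence (EB) by Lemma 3 and Theorem 7. Near $\bar x$ we have $d_{K_i}\circ g_i\le\ell\,d_{C_i}$, where $\ell$ is a common local Lipschitz rate. ∎

This applies to every finite family of spectrahedra of $\mathbb R^n$. Indeed, each spectrahedron is defined within its affine hull by a strictly feasible linear matrix inequality, and such a description satisfies (NCQ).

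For affine systems over amenable cones, finitely many objectives decide whether a local bound of Hoffman's type [8] holds.

**Corollary 15.** *Let $K$ be a finite-dimensional amenable cone, and let $g(x)=Ax+b$ on $\mathbb R^n$, with $F=g^{-1}(K)\ne\varnothing$. The following assertions are equivalent:*

(a) (EB) *holds at every point of $F$.*

(b) (EB) *holds at some point of $F$.*

(c) *Every linear form that is constant on $F$ has a multiplier at some point of $F$.*

*In* (c) *it suffices to test the vectors of a basis of $V$ and their opposites.*

*Proof.* Clearly (a)⇒(b), and (b)⇒(c) by Lemma 4.

Take $z\in\operatorname{ri}F$. This point is central and $N(F,z)=V$. If $\lambda$ is a multiplier for some $v\in V$, then $g_\lambda$ is constant on $F$, hence zero on $F$. Thus (c) means that $A^{\intercal}\Phi(g(z))=V$, which is (NCQ) at $z$. Since the left side is a convex cone, the last assertion follows.

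To deduce (a), we check assumption (ii) of Proposition 6. Let $E$ be the smallest face containing $g(z)$. Then $g(F)\subset E$, so $g$ maps the affine hull of $F$ into $\operatorname{span}E$. If $x$ is central, then $\Phi(g(x))=\Phi(g(z))$, and facial exposedness gives $g(x)\in\operatorname{ri}E$. Hence $x\in\operatorname{ri}F$ and $N(F,x)=V$. ∎

Finally, let $K=\mathbb S^m_+$. The matrices $g(z)$ with $z\in\operatorname{ri}F$ have a common kernel. In a suitable orthonormal basis they take the form $\operatorname{diag}(Z,0)$, with $Z$ positive definite. Let $A_{12}(h)$ and $A_{22}(h)$ be the upper right and lower right blocks of $Ah$.

**Corollary 16.** *Consider a feasible linear matrix inequality $Ax+b\succeq0$. If*
$$A_{22}(h)\succeq0\ \Longrightarrow\ A_{22}(h)=0\ \text{ and }\ A_{12}(h)=0\qquad(h\in\mathbb R^n),\tag{10}$$
*then* (EB) *holds at every feasible point. Otherwise, no estimate $d_F\le\beta\,(d_K\circ g)^\tau$ with $\tau>1/2$ holds near any feasible point.*

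*Proof.* Let $z\in\operatorname{ri}F$. The span of $F-z$ is $H:=\ker A_{12}\cap\ker A_{22}$. The convex cone $A^{\intercal}\Phi(g(z))$ lies in $V=H^\perp$, and its dual cone is $\{h:A_{22}(h)\succeq0\}$. It equals $V$ exactly when this dual cone is $H$, which is (10). In that case Corollary 15 applies.

Otherwise, take $h\notin H$ with $A_{22}(h)\succeq0$. Then $d_F(z+th)\ge t\,d_H(h)$ for $t>0$. Taking a Schur complement shows that $g(z+th)+ct^2I\succeq0$ for some $c>0$ and all small $t>0$. So $d_K(g(z+th))=O(t^2)$. The conclusion follows because $\operatorname{ri}F$ is dense in $F$. ∎

Condition (10) is a form of Pataki's criterion [14] for strong duality to hold for every linear objective that is bounded below on $F$. Corollary 16 identifies it as the exact condition for a Lipschitzian error bound.

## 8. Synopsis.

For $K$-concave maps of class $C^1$, with (NCQ) required at all feasible points near $\bar x$, we have the following implications. Each arrow carries the number of the statement that proves it.
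$$\text{(EB)}\overset{4}{\Longrightarrow}\text{(ML)}\overset{4}{\Longrightarrow}\text{(L)}\overset{4}{\Longleftrightarrow}\text{(NCQ)},\qquad\quad\text{(L)}\wedge\text{(FG)}\overset{7}{\Longrightarrow}\text{(EB)}.$$
By Theorem 8, no weaker condition on $K$ can replace (FG) in the last implication. For finite-dimensional cones,
$$\text{amenable}\overset{10}{\Longleftrightarrow}\text{facially exposed}\wedge\text{(FG)}.$$
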